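# A Depth Separation and a Kac Law for Swing-by Dynamics in Linear Networks at Vanishing Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2025) observed that a network trained on their structured identity mapping (SIM) task can approach an out-of-distribution test point, retreat, and return. They called this Swing-by and explained it with a symmetric two-layer linear network at small initialization. We bound how much Swing-by that model can produce, and show what changes with depth. Our measure is the total rise of the test loss under gradient flow from a Wishart initialization of scale $\omega\to0$. With two layers the rise is $O(1/\sqrt{\log(1/\omega)})$, uniformly over concept strengths of bounded ratio. For balanced symmetric networks with $L\ge3$ layers, it has an explicit, nontrivial random limit when the strengths differ on a scale $\delta$ with $\omega^{1-2/L}\ll\delta\ll1/\log(1/\omega)$. For $s$ concepts with unit means and $s$ large, the mean of this limit is asymptotic to $\frac1\pi s\log s$ for equally spaced strengths. Its supremum over spacings is asymptotic to $\frac8{3\pi}s^{3/2}$. In a narrower range of $\delta$, we also prove the first stage of this behavior for untied networks with independent Gaussian weights, almost surely at depths three and four.

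## 1 Introduction

A model generalizes compositionally when it handles combinations of concepts that it has only seen separately. Experiments with diffusion models show that this ability develops in stages (Okawa et al., 2023; Park et al., 2024). Yang et al. (2025) introduced the SIM task to study these stages, and found that the out-of-distribution (OOD) loss can rise between them.

Their explanation uses the model $f(x)=UU^\top x$ with well-separated concept strengths. Off-diagonal entries of $UU^\top$ grow and are then suppressed, which suggests up to one descent per concept. The analysis gives no lower bound on the rise of the loss. Their experiments show pronounced Swing-by at three and four layers, and they leave the theory of deeper networks open.

In this work, we show that the two-layer effect disappears as the initialization shrinks, and that a third layer brings a different mechanism which persists. Our contributions are as follows.

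- **A limit on the two-layer theory.** The total rise tends to zero with the initialization scale, uniformly over concept strengths of bounded ratio. This holds even if the data are chosen after the initialization is seen (Theorem 4.1).
- **Persistent Swing-by at every greater depth.** For balanced symmetric networks and nearly tied strengths, we find the limit of every stage and of the total rise. Each mode is learned in a random direction and then turns toward a concept. Among vanishing gaps, we locate both edges of the window in which this occurs (Theorem 4.2).
- **A Kac law.** Inside this window, with unit means and equally spaced strengths, the limiting trajectory loses all the progress of its current stage about $\frac1{2\pi}s\log s$ times on average. The supremum over spacings is about $\frac4{3\pi}s^{3/2}$ (Theorem 4.3).
- **Untied networks.** In a narrower window, the first stage behaves the same way with independent Gaussian layers. This holds almost surely at depths three and four, and with probability at least $1/2$ at greater depths (Theorem 5.1).

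## 2 Preliminaries and Problem Setting

We write $e_p$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $E_k$ for the projection onto the first $k$ coordinates. Let $\mathcal S_k=\operatorname{span}(e_k,\dots,e_s)$. The notation $f\ll g$ means $f/g\to0$.

### 2.1 Problem Setting

**Training set and loss.** We use the SIM task with $s\ge2$ concepts in $\mathbb R^s$. Cluster $p$ has law $\mathcal N(\mu_pe_p,\operatorname{diag}(\sigma)^2)$ with $\mu_p>0$, and the target map is the identity. A linear map $W$ has population loss
$$\mathcal L(W)=\tfrac12\|(W-I)A^{1/2}\|_F^2,\qquad A=\operatorname{diag}(a_p),\qquad a_p=\sigma_p^2+\mu_p^2/s .$$
We call $a_1\ge\dots\ge a_s$ the *strengths*. Scaling $A$ only rescales time. Up to this scaling, $\sigma$ lets us choose $A$ independently of $\mu$.

**Model.** The symmetric $L$-layer network is $W=W_L\cdots W_1$ with $W_{L+1-l}=W_l^\top$. Gradient flow on this subspace of parameters is
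$$\dot W_l=(W_L\cdots W_{l+1})^\top M\,(W_{l-1}\cdots W_1)^\top,\qquad M=A-\tfrac12(AW+WA).$$

**Initialization.** Let $\Sigma=GG^\top$, where $G\in\mathbb R^{s\times d'}$ is standard Gaussian and $d'\ge s$. Almost surely $\Sigma$ is positive definite with simple spectrum. We use the balanced initialization $W_l(0)=(\omega\Sigma)^{1/L}$. The relations $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ are conserved, and the calculation of Arora et al. (2018) gives
$$\dot W=\sum_{j=0}^{L-1}W^{2j/L}\,M\,W^{2(L-1-j)/L},\qquad W(0)=\omega\Sigma. \tag{2.1}$$
For $L=2$ this is the equation of Yang et al., started from Gaussian weights $U(0)=\sqrt\omega\,G$.

**Evaluation.** The test point is $x=\sum_p\mu_pe_p$. The test loss and its *total rise* are
$$\ell(t)=\|(I-W(t))x\|^2,\qquad \mathcal R=\int_0^\infty(\dot\ell(t))_+\,dt .$$

## 3 Observations on the SIM Task

We begin with a special case of Theorem 4.2. Take $s=2$, $x=(1,1)$, $L=3$ and $A=\operatorname{diag}(1+\delta,1)$ with $\delta=\omega^{1/6}$, and let $\omega\to0$.

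The network first learns the projection onto $(\cos\varphi,\sin\varphi)$, with $\varphi$ uniform in $(-\pi/2,\pi/2)$. The angle then moves monotonically to $0$, while the test loss equals $1-\sin2\varphi$. The second mode appears only afterwards. Hence the loss rises with probability $3/4$. With probability $1/4$, namely when $\varphi>\pi/4$ initially, it passes through the values
$$2\ \to\ 0\ \to\ 1\ \to\ 0 .$$
In that case the output reaches the test point, retreats all the way to a training cluster, and returns.

The role of depth can be seen informally from time scales. Turning takes time $1/\delta$. At any depth $L\ge2$, a mode turns for an effective time of order $\log(1/\omega)$ before it becomes visible. It can therefore appear misaligned only if $\delta\log(1/\omega)=O(1)$. With two layers, the next mode then arrives within time $O(1)$, which leaves no time to turn. With more layers, the wait is of order $\omega^{-(1-2/L)}$.

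## 4 Theoretical Explanation

Proofs for this section are in Appendices B and C.

### 4.1 The Two-Layer Model and Its Limitations

**Theorem 4.1.** *Let $L=2$ and $\gamma\ge1$, and let $\Sigma\succ0$ have simple spectrum. There are $C,\omega_0>0$, depending only on $\Sigma$ and $\gamma$, such that*
$$\mathcal R\le\frac{C\|x\|^2}{\sqrt{\log(1/\omega)}}$$
*for all $\omega<\omega_0$, all $x$, and all $A$ with $a_1\le\gamma a_s$.*

The condition on $A$ is part of Assumption D.1 of Yang et al. No gap is required, so the strengths may be tied, or nearly tied on any number of scales. The theorem is consistent with their two-layer simulations, which use a fixed initialization scale.

### 4.2 A Symmetric Deep Linear Model Theory

Fix $D=\operatorname{diag}(\nu_1,\dots,\nu_s)$ with $\nu_1>\dots>\nu_s$, and set $A=I+\delta D$ with $\delta>0$. For a unit vector $u_k\in\mathcal S_k$, define
$$u_k(\tau)=\frac{e^{\tau D}u_k}{\|e^{\tau D}u_k\|},\qquad R_k(\tau_0)=\int_{\tau_0}^\infty\Big(-\frac d{d\tau}\langle u_k(\tau),x\rangle^2\Big)_+d\tau ,$$
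with $R_k(\infty)=0$. The curve $u_k(\tau)$ solves Oja's (1982) equation $u'=(I-uu^\top)Du$. Let $t_k$ be the time at which the $k$-th largest eigenvalue of $W$ equals $1/2$.

#### 4.2.1 The Evolution of the Modes

**Theorem 4.2.** *Fix $L\ge3$, $s$, $d'$, $D$ and $x$, and let $\omega\to0$ and $\delta\to0$. There are independent random vectors $u_1,\dots,u_{s-1}$, with $u_k$ uniform on the unit sphere of $\mathcal S_k$, such that the following hold almost surely.*

1. *If $\delta\ll\omega^{1-2/L}$, then $\mathcal R\to0$.*
2. *If $\delta\gg\omega^{1-2/L}$ and $\frac\delta L\log\frac1\omega\to\tau_0\in[0,\infty]$, then $\mathcal R\to\sum_{k<s}R_k(\tau_0)$. If also $\tau_0<\infty$, then for all $k<s$ and $\tau>0$,*
$$W(t_k+2\tau/\delta)\ \to\ E_{k-1}+u_k(\tau_0+\tau)\,u_k(\tau_0+\tau)^\top .$$

For finite $\tau_0$, the limiting rise is positive with positive probability, because $u_1(\tau_0)$ can be close to $x/\|x\|$. It vanishes when $\delta\gg1/\log(1/\omega)$. When $\tau_0=0$, its law depends on neither $L$ nor $d'$.

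#### 4.2.2 Explaining Model Behavior

Take $\tau_0=0$. During stage $k$, the limiting test loss is
$$\sum_{p\ge k}\mu_p^2-\langle u_k(\tau),x\rangle^2 .$$
We call a zero of $\langle u_k(\tau),x\rangle$ with $\tau>0$ a *reset*. At a reset the loss has a strict local maximum, equal to its value before mode $k$ was learned. Let $N$ be the number of resets in all stages, and let $\mathcal R_\infty=\sum_kR_k(0)$. By Theorem 4.2, the actual test loss has at least $N$ local maxima once $\omega$ is small enough.

**Theorem 4.3.** *Let $x=\mathbf 1$. As $s\to\infty$, the following asymptotic equivalents hold.*

| | $\mathbb E\,\mathcal R_\infty$ | $\mathbb E\,N$ |
|---|---|---|
| Equally spaced $\nu_p$ | $\frac1\pi\,s\log s$ | $\frac1{2\pi}\,s\log s$ |
| Supremum over $D$ | $\frac8{3\pi}\,s^{3/2}$ | $\frac4{3\pi}\,s^{3/2}$ |

*The second row is achieved by $\nu_p=-Q^p$ with $Q=Q(s)$ large enough.*

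The initial loss tends to $s$. So the expected total rise exceeds the initial loss by an unbounded factor, and the expected number of descents per concept is unbounded.

**Remark on the Limits.** We let $\omega\to0$ before $s\to\infty$. The supremum is over spacings inside the window $\omega^{1-2/L}\ll\delta\ll1/\log(1/\omega)$. We do not claim it as an upper bound for every dataset.

**Remark on Existing Work.** Gissin et al. (2020) showed that depth makes incremental learning possible at much larger initializations. That separation of time scales is one ingredient here. The other is that a mode can reach full size before it aligns. Appendix A gives a fuller comparison.

## 5 Untied Network Results

We now drop symmetry and balancedness. Let $W=W_L\cdots W_1$ have fixed hidden widths, each at least $s$. Run gradient flow on all layers from $W_l(0)=\epsilon G_l$, where the $G_l$ are independent standard Gaussian matrices.

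For $L\in\{3,4\}$, let $\mathcal E$ be the sure event. For $L\ge5$, let $\mathcal E=\{\operatorname{tr}(G_L\cdots G_1)>0\}$, which has probability $1/2$.

**Theorem 5.1.** *Let $L\ge3$ and $A=I+\delta D$, and let $\epsilon\to0$ with $\sqrt\epsilon\ll\delta\ll1/\log(1/\epsilon)$. There is a random unit vector $u_1$, uniform conditionally on $\mathcal E$, with the following property. Almost surely on $\mathcal E$, there are times $t_1=t_1(\epsilon)$ such that*
$$W(t_1+2\tau/\delta)\to u_1(\tau)u_1(\tau)^\top\quad\text{for all }\tau\ge0 .$$
*In particular, $\liminf\mathcal R\ge R_1(0)$ on $\mathcal E$.*

Thus the retreat from the test point to a training cluster in Section 3 also occurs, with probability at least $1/4$, in ordinary bias-free linear networks with three or four layers. The proof is in Appendix D.

## 6 Conclusion

For strengths of bounded ratio, Swing-by in the symmetric two-layer model vanishes with the initialization. With three or more layers and suitably close strengths it persists, and its size is governed by random exponential sums. We have not treated the later stages of untied networks, finite step sizes, or nonlinear activations.

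## A Related Work

**Learning dynamics of deep linear networks.** Our equations for eigenvalues and eigenvectors adapt those of Arora et al. (2019). Li et al. (2021) and Jacot et al. (2021) describe the escape from a saddle when the leading direction is separated by a fixed gap. The new mode is then already aligned when it appears. Our gaps shrink with the initialization. The polar coordinates in Appendix D follow Jacot et al. (2021) and Bantzis et al. (2025).

**Non-monotone learning curves.** Olmin and Lindsten (2024) study epoch-wise double descent with decoupled modes, which cannot rotate. The closest recent work is Gusev et al. (2026), who prove that classification accuracy can be non-monotone at vanishing initialization, for isotropic inputs. For permutation targets they prove monotone accuracy at two layers and observe non-monotone accuracy at three. Their theorem for $L\ge3$ requires a simple leading singular value. Our results concern the OOD squared loss and the slow rotation of modes that have already been learned.

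**Random polynomials.** The zero counts for a single stage come from this literature. Kac (1943) treats equal spacing, and Edelman and Kostlan (1995) give the length formula. Jindal et al. (2020) prove the order $\sqrt n$ for polynomials with $n$ terms. We borrow their term-by-term angle bound and their use of lacunary exponents. What Theorem 4.3 adds is the link to training and the asymptotics of the total rise.

## B Proofs and Calculations

### B.1 The Dynamics in the Eigenbasis

Let $L\ge2$ and $0\prec W(0)\prec I$, with simple spectrum. Write $\lambda_1\ge\dots\ge\lambda_s$ for the eigenvalues of $W$ and $v_i$ for unit eigenvectors. Set
$$B_{ij}=v_i^\top Av_j,\qquad y_i=\langle v_i,x\rangle,\qquad p_i=\lambda_i^{2/L},\qquad z_i=\int_{1/2}^{\lambda_i}\frac{d\lambda}{L\lambda^{2-2/L}(1-\lambda)} .$$

**Lemma B.1 (Spectral dynamics).** *The solution of (2.1) satisfies $0\prec W\prec I$ for all $t\ge0$. Outside a discrete set of crossing times, its spectrum is simple and*
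$$\dot z_i=B_{ii},\qquad \dot v_i=\sum_{j\ne i}r_{ij}B_{ij}v_j,\qquad r_{ij}=\frac{(\lambda_i+\lambda_j)(2-\lambda_i-\lambda_j)}{2(p_i-p_j)} .$$
*With $n_{ij}=(2-\lambda_i-\lambda_j)(\lambda_i-\lambda_j)r_{ij}$ for $i<j$, we also have*
$$\dot\ell\le-2\sum_{i<j}n_{ij}B_{ij}y_iy_j,\qquad 0\le n_{ij}\le2L\lambda_i^{2-2/L}(1-\lambda_j)^2. \tag{B.1}$$

*Proof.* Equation (2.1) gives
$$v_i^\top\dot Wv_j=\tfrac12(2-\lambda_i-\lambda_j)B_{ij}\sum_{m=0}^{L-1}p_i^mp_j^{L-1-m}.$$
The solution is analytic in $t$. By Rellich's theorem it has analytic branches of eigenvalues and eigenvectors, and crossings are discrete because the initial spectrum is simple. On each branch, $\dot z=v^\top Av\in[a_s,a_1]$. Since $\lambda\mapsto z$ maps $(0,1)$ onto $\mathbb R$, no eigenvalue reaches $0$ or $1$.

The formula for $\dot v_i$ is first-order perturbation theory. Finally,
$$\dot\ell=-\sum_{i,j}(2-\lambda_i-\lambda_j)(v_i^\top\dot Wv_j)y_iy_j,$$
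and the diagonal terms are nonpositive. The bound on $n_{ij}$ follows from $p_j\le p_i$. ∎

For $1\le k<s$, let $\Pi_k=\sum_{i\le k}v_iv_i^\top$ and
$$\Delta_k=\operatorname{tr}A(E_k-\Pi_k)\ge0,\qquad b_k=\Big(\sum_{i\le k<j}B_{ij}^2\Big)^{1/2},\qquad g_k=a_k-a_{k+1}.$$
Put $\Delta_0=\Delta_s=b_0=0$.

**Lemma B.2 (Alignment).**

1. *$\Delta_k$ is non-increasing, and $\dot\Delta_k\le-\lambda_k^{1-2/L}b_k^2$ between crossings.*
2. *$b_k^2\ge\Delta_k(g_k-\Delta_k)$.*
3. *If $g_k>0$ and $\Delta_k(t_0)\le g_k/2$, then $\int_{t_0}^\infty\lambda_k^{1-2/L}b_k\,dt\le\sqrt{8\Delta_k(t_0)/g_k}$.*

*Proof.* (1) Since $r_{ji}=-r_{ij}$, we have $\dot\Delta_k=-2\sum_{i\le k<j}r_{ij}B_{ij}^2$. For $i<j$, both factors in the numerator of $r_{ij}$ are at least $\lambda_i-\lambda_j$, and one is at least $1$. Also $\lambda_j/\lambda_i\le p_j/p_i$. Hence
$$r_{ij}\ge\frac{\lambda_i-\lambda_j}{2(p_i-p_j)}\ge\tfrac12\lambda_i^{1-2/L}.$$
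Moreover, $\operatorname{tr}A\Pi_k$ is the derivative of $\sum_{i\le k}z_i$, which is a maximum of finitely many smooth functions. So at a crossing it can only jump upward.

(2) This is a form of Temple's inequality. Let $S$ be the determinantal random $k$-subset with kernel $\Pi_k$. Its indicators have means $(\Pi_k)_{ii}$ and, for $i\ne j$, covariances $-(\Pi_k)_{ij}^2$. Therefore $Y=\sum_{i\le k}a_i-\sum_{i\in S}a_i$ has mean $\Delta_k$ and variance
$$\operatorname{tr}(A^2\Pi_k)-\operatorname{tr}(A\Pi_kA\Pi_k)=b_k^2 .$$
Since $Y\in\{0\}\cup[g_k,\infty)$, we have $\mathbb EY^2\ge g_k\mathbb EY$, which is the claim.

(3) If $\Delta_k=0$, then $Y=0$ and $b_k=0$. Otherwise (1) and (2) give $\lambda_k^{1-2/L}b_k\le-\dot\Delta_k/\sqrt{g_k\Delta_k/2}$. Integrate this inequality. ∎

### B.2 Proof of Theorem 4.1

Normalize $a_s=1$. Set $T=\log(1/\omega)$ and $t_0=T/(8\gamma)$. Here $z_i=\frac12\log\frac{\lambda_i}{1-\lambda_i}$, and constants depend only on $\Sigma$ and $\gamma$.

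**Early alignment.** Lemma B.1 gives $\|W(t)\|\le C\omega e^{2\gamma t}$. Since $\dot W=AW+WA+O(\|W\|^2)$, Duhamel's formula yields
$$W(t_0)=\omega e^{t_0A}\Sigma e^{t_0A}+O(\omega^{3/2}).$$
Hence $\lambda_i(t_0)\ge c\,\omega e^{2a_it_0}$, and $z_i(t_0)-z_i(0)\ge a_it_0-C$. Summing over $i\le k$ gives $\int_0^{t_0}\Delta_k\le C$. By monotonicity, $\Delta_k(t_0/2)\le C_1/T$ and $\int_0^T\Delta_k\le C$.

If $g_kT\ge2C_1$, Lemma B.2 gives $\dot\Delta_k\le-g_k\Delta_k/2$ after time $t_0/2$. Thus
$$\int_{t_0}^\infty b_k^2\,dt\le\Delta_k(t_0)\le\frac CT\,e^{-cg_kT}. \tag{B.2}$$
If $g_kT<2C_1$, the same bound holds with a larger $C$.

**Length of a plateau.** We have $z_i(0)=-T/2+O(1)$ and $\dot z_i=a_i-\Delta_i+\Delta_{i-1}\ge1$. So $t_i\le T$, and then $t_i=T/(2a_i)+O(1)$. Also $\lambda_k\le e^{-2(t_k-t)}$ before $t_k$, and $1-\lambda_{k+1}\le e^{-2(t-t_{k+1})}$ after $t_{k+1}$. Therefore
$$\int_0^\infty\lambda_k(1-\lambda_{k+1})\,dt\le g_kT/2+C. \tag{B.3}$$

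**The rise.** For $i<j$,
$$\lambda_i(1-\lambda_j)\le\sum_{k=i}^{j-1}\lambda_k(1-\lambda_{k+1}).$$
This is a union bound for independent coins with biases $\lambda_k$: heads at $i$ and tails at $j$ force heads followed by tails at some adjacent pair. With (B.1), it gives
$$(\dot\ell)_+\le C\|x\|^2\sum_k\lambda_k(1-\lambda_{k+1})b_k .$$
The integral of the $k$-th summand over $[0,t_0]$ is $O(\omega^{3/4})$. By Cauchy–Schwarz, (B.2) and (B.3), its integral over $[t_0,\infty)$ is at most
$$\big(CT^{-1}e^{-cg_kT}(1+g_kT)\big)^{1/2}\le CT^{-1/2}.\qquad∎$$

## C Theoretical Analysis of the Deep Model

### C.1 Proof of Theorem 4.2

Now set $T=\omega^{-(1-2/L)}$. Constants may depend on $L,\Sigma,D,x$. Note that $B_{ii}=1+O(\delta)$, and $B_{ij}=\delta\,v_i^\top Dv_j$ for $i\ne j$.

**Step 1: separation of the stages.** As $\lambda_i\to0$, we have $z_i\sim-\lambda_i^{-(1-2/L)}/(L-2)$. Also $z_i(t)=(1+O(\delta))(t-t_i)$. Since $\Sigma$ has simple spectrum, the ratios $t_i/T$ converge to distinct positive limits. Hence $z_i-z_{i+1}\ge cT$ on $[0,t_s]$, and there are no crossings on this interval.

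For $z_i\ge0$, the derivative of $\log(1-\lambda_i)$ with respect to $z_i$ is at most $-c$. In particular, $1-\lambda_i\le e^{-c(t-t_i)}$ after $t_i$. By (B.1),
$$\mathcal R\le C\delta\int_0^\infty(1-\lambda_s)\,dt\le C\delta T .$$
This proves part 1. From now on, assume the hypotheses of part 2.

Let $m_0=0$, $m_k=(t_k+t_{k+1})/2$ and $J_k=[m_{k-1},m_k]$ for $1\le k<s$. Then $\lambda_k(m_{k-1})\asymp\omega$. The preceding estimates give the following bounds on $J_k$.

- If $j>k$, then $\lambda_j\asymp\omega$, and $\lambda_j\le(1-c)\lambda_i$ for all $i<j$.
- If $i<k$, then $1-\lambda_i\le e^{-cT}$, and $1-\lambda_i\le\frac12(1-\lambda_j)$ for all $j\ge k$.

Put $\rho(\lambda)=\lambda^{1-2/L}(1-\lambda/2)$. Substituting into $r_{ij}$, we obtain on $J_k$
$$\begin{aligned}
r_{ij}&\le2L&&(i<k\le j),\\
r_{ij}&\le C/T&&(k<i<j),\\
r_{kj}&=\rho(\lambda_k)\big(1+O((\omega/\lambda_k)^{2/L})\big)&&(j>k).
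\end{aligned}\tag{C.1}$$
The first line uses $p_i-p_j\ge\frac2L(\lambda_i-\lambda_j)$.

**Step 2: a time change.** On $J_k$, define $\tau=\delta\int_{m_{k-1}}^t\rho(\lambda_k)\,dt'$. Changing the variable of integration to $\lambda_k$ gives
$$\tau=(1+O(\delta))\,\frac\delta L\Big(\log\frac{\lambda_k}\omega-\frac12\log(1-\lambda_k)+O(1)\Big).$$
The $\tau$-length of $J_k$ is at least $c\delta T\to\infty$. At each fixed $\tau>0$, the formula implies
$$\omega/\lambda_k\to0,\qquad \lambda_k\to0\ \text{ if }\tau<\tau_0,\qquad \lambda_k\to1\ \text{ if }\tau>\tau_0. \tag{C.2}$$

**Step 3: the eigenvectors.** We prove the following claim by induction on $k\le s$.

> At time $m_{k-1}$, the frame $(v_k,\dots,v_s)$ converges to an orthonormal basis $O_k$ of $\mathcal S_k$. This basis is Haar distributed and independent of $u_1,\dots,u_{k-1}$.

We define $u_k$ as the first vector of $O_k$. For $k=1$, take the eigenvectors of $\Sigma$ with independent random signs. They are Haar distributed by orthogonal invariance.

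Assume the claim for $k$. If $k>1$, then $\Pi_{k-1}(m_{k-1})\to E_{k-1}$, so $\Delta_{k-1}(m_{k-1})=o(\delta)$. Since $g_{k-1}\asymp\delta$ and $\lambda_{k-1}\ge1/2$ from that time on, Lemma B.2(3) gives
$$\int_{m_{k-1}}^\infty b_{k-1}\,dt\to0. \tag{C.3}$$
For $k=1$ this is trivial.

Let $k<s$. In the time $\tau$, Lemma B.1 and (C.1) give
$$v_k'=(I-v_kv_k^\top)Dv_k+\text{error},\qquad v_j'=-\langle v_j,Dv_k\rangle v_k+\text{error}\quad(j>k).$$
For fixed $K$, the $L^1[0,K]$ norms of the errors are at most
$$C\int_{J_k}\Big(b_{k-1}+\frac\delta T\Big)dt+C\int_0^K(\omega/\lambda_k)^{2/L}\,d\tau .$$
This tends to zero by (C.2), (C.3) and dominated convergence. By Grönwall's inequality, the frame converges uniformly on $[0,K]$ to the error-free solution started at $O_k$.

That solution remains an orthonormal basis of $\mathcal S_k$, with first vector $u_k(\tau)$. Almost surely $\langle u_k,e_k\rangle\ne0$, so $u_k(\tau)\to\pm e_k$ and $u_k'(\tau)\to0$ exponentially. The other vectors have speed at most $\|u_k'\|$. They therefore converge to an orthonormal basis $O_{k+1}$ of $\mathcal S_{k+1}$.

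Their equation is linear, with coefficients determined by $u_k$. So they are carried to $O_{k+1}$ by an isometry that depends only on $u_k$. Conditionally on $u_1,\dots,u_k$, they start as a Haar basis of $\mathcal S_k\cap u_k^\perp$. Hence $O_{k+1}$ is Haar distributed and independent of $u_1,\dots,u_k$.

It remains to control the part of $J_k$ where $\tau\ge K$. At $\tau=K$, the ratio $\Delta_k/\delta$ converges to $\nu_k-u_k(K)^\top Du_k(K)$, which tends to zero as $K\to\infty$. Lemma B.2(3) gives
$$\lim_{K\to\infty}\ \limsup_{\omega\to0}\int_{J_k\cap\{\tau\ge K\}}\lambda_k^{1-2/L}b_k\,dt=0. \tag{C.4}$$
By (C.1), $\|\dot v_j\|\le C(\lambda_k^{1-2/L}b_k+b_{k-1}+\delta/T)$ for $j\ge k$. So the remaining displacement vanishes in the same double limit. This proves the claim for $k+1$.

**Step 4: the trajectory and the lower bound.** On $J_k$ we have $W=\Pi_{k-1}+\lambda_kv_kv_k^\top+o(1)$. Hence
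$$W\to E_{k-1}+u_k(\tau)u_k(\tau)^\top$$
locally uniformly in $\tau>\tau_0$. Moreover, $\tau(t_k)\to\tau_0$, and $\tau(t_k+t)-\tau(t_k)=\delta t/2+O(\delta)$ for $0\le t\le m_k-t_k$. The second estimate holds because $\rho(\lambda_k)-\frac12$ decays exponentially after $t_k$. This proves the stated limit of $W$.

The total rise is a supremum of finite sums of positive increments, so it is lower semicontinuous under pointwise convergence. Thus $\liminf\mathcal R\ge\sum_kR_k(\tau_0)$.

**Step 5: the upper bound.** Consider the terms of (B.1) on $J_k$. Three groups have vanishing integral in absolute value:

- $i<j<k$, where $n_{ij}\le Ce^{-cT}$;
- $i<k\le j$, by (C.3);
- $k<i<j$, where $n_{ij}\le C\omega/T$.

In the time $\tau$, the remaining terms sum to
$$-2y_k\sum_{j>k}\frac{n_{kj}}{\rho(\lambda_k)}\langle v_j,Dv_k\rangle y_j .$$
By (C.1) and (C.2), the ratios $n_{kj}/\rho(\lambda_k)$ are bounded and converge almost everywhere to the indicator of $\tau>\tau_0$. So the sum converges boundedly to $-\frac d{d\tau}\langle u_k(\tau),x\rangle^2$ times that indicator. Its contribution from $\tau\ge K$ is controlled by (C.4).

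Finally, after $m_{s-1}$ we have $(\dot\ell)_+\le C(b_{s-1}+1-\lambda_{s-1})$. The integral of this bound vanishes by Step 1 and by (C.3) with $k=s$. Therefore $\limsup\mathcal R\le\sum_kR_k(\tau_0)$. ∎

### C.2 Proof of Theorem 4.3

Fix a stage $k$ and relabel its $n=s-k+1$ coordinates as $1,\dots,n$. For $\xi\in\mathbb R^n$ with $\xi_1\ne0$, let $w_\xi(\tau)=e^{\tau D}\xi/\|e^{\tau D}\xi\|$. We may write $u=u_k(\cdot)=w_\xi$ with $\xi$ standard Gaussian. Let $q=w_{\mathbf 1}$, and let $\Gamma$ be the length of $q$ on $[0,\infty)$.

Define spherical angles $\theta_m\in[0,\pi/2)$ by
$$\tan\theta_m(\tau)=|\xi_m|e^{\nu_m\tau}\Big(\sum_{i<m}\xi_i^2e^{2\nu_i\tau}\Big)^{-1/2},\qquad 2\le m\le n .$$
Each angle decreases to zero, and $\|w_\xi'\|\le\sum_m|\theta_m'|$. Hence
$$\int_\tau^\infty\|w_\xi'\|\le\sum_{m=2}^n\theta_m(\tau). \tag{C.5}$$

**Lemma C.1 (Rise and length).** *As $n\to\infty$, uniformly in $D$,*
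$$\mathbb E\,R_k(0)=\big(\tfrac2\pi+o(1)\big)\Gamma+O(\sqrt{\log n}).$$

*Proof.* Put $h=\langle u,\mathbf 1\rangle$. Since $\mathbb Eh(0)^2=1=h(\infty)^2$, the expected decrease of $h^2$ is half its expected total variation. Thus $\mathbb ER_k(0)=\int_0^\infty\mathbb E|hh'|\,d\tau$.

Let $\eta=(\log n)^{-1/4}$, and assume $\eta\le1/5$. The function $\|q\|_\infty=q_1$ increases from $n^{-1/2}$ to $1$. Let $\tau_*$ be the time at which it equals $\eta$.

*Before $\tau_*$.* Write $h=X/\sqrt S$, with $X=\langle\xi,q\rangle$ and $S=\sum_i\xi_i^2q_i^2$. Then
$$hh'=\frac{XX'}S-\frac{X^2S'}{2S^2}.$$
Since $q\perp q'$, the Gaussians $X$ and $X'$ are independent, so $\mathbb E|XX'|=\frac2\pi\|q'\|$. We also have $S'=2\sum_i(\xi_i^2-1)q_iq_i'$. Consequently
$$\|S-1\|_{L^2}\le C\eta,\qquad \|S'\|_{L^2}\le C\eta\|q'\| .$$
As $q_i^2\le1/25$, concavity of the logarithm gives $\mathbb Ee^{-tS}\le(1+2t/25)^{-25/2}$, and hence $\mathbb ES^{-8}\le C$. Hölder's inequality with exponents $(4,2,4)$ now yields
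$$\mathbb E|hh'|=\big(\tfrac2\pi+O(\eta)\big)\|q'\| .$$

*After $\tau_*$.* Averaging over the signs of the $\xi_i$ and applying Cauchy–Schwarz gives $\mathbb E|hh'|\le\mathbb E\|u'\|$. It therefore suffices to bound the expected length of $w_\xi$ after $\tau_*$ by $O(\sqrt{\log n})$, both for Gaussian $\xi$ and for $\xi=\mathbf 1$.

The function $F(\tau)=\log\sum_i\xi_i^2e^{2(\nu_i-\nu_1)\tau}$ satisfies
$$F''=4\|w_\xi'\|^2,\qquad \int_0^\infty\tau F''\,d\tau=\log(\|\xi\|^2/\xi_1^2).$$
The last quantity has mean $O(\log n)$. By Cauchy–Schwarz, the expected length on $[\tau_*,3\tau_*]$ is $O(\sqrt{\log n})$.

For the rest, $\theta\le C(\tan\theta)^{2/3}$ gives
$$\theta_m(3\tau_*)\le C|\xi_m/\xi_1|^{2/3}e^{2(\nu_m-\nu_1)\tau_*}.$$
The exponentials sum to at most $\eta^{-2}=\sqrt{\log n}$, and $\mathbb E|\xi_m/\xi_1|^{2/3}\le C$. Now (C.5) completes the proof. ∎

The Edelman–Kostlan formula states that, for a smooth curve $q$ on the unit sphere and standard Gaussian $\xi$, the expected number of zeros of $\langle\xi,q\rangle$ is the length of $q$ divided by $\pi$. So the stage has $\Gamma/\pi$ resets on average. It remains to compute $\Gamma$.

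For equal spacing we may take $\nu_i=-i$. Then
$$\|q'\|^2=\frac1{4\sinh^2\tau}-\frac{n^2}{4\sinh^2n\tau},$$
and $\Gamma=\frac12\log n+O(1)$, which is Kac's integral.

For any spacing, (C.5) gives
$$\Gamma\le\sum_{m=2}^n\arcsin m^{-1/2}=2\sqrt n+O(1).$$
Now take $\nu_i=-Q^i$ and let $Q\to\infty$. The point $q(Q^{-m-1/2})$ tends to $(e_1+\dots+e_m)/\sqrt m$. The limits for $m$ and $m-1$ are at spherical distance $\arcsin m^{-1/2}$, so $\Gamma$ tends to the upper bound. This happens in all stages at once, because relabeling only rescales $\tau$.

Summing over $n=2,\dots,s$ gives the four asymptotics. Terms with bounded $n$ are bounded uniformly in $D$ by (C.5). ∎

## D Theoretical Analysis of the Untied Model

We prove Theorem 5.1. Constants may depend on the realization of the $G_l$. Let $\theta=(W_1,\dots,W_L)$, $H(\theta)=\operatorname{tr}W$ and $V(\theta)=\frac12\|W\|_F^2$.

Write $\theta=r\phi$ with $\|\phi\|=1$, and change time by $d\hat t=r^{L-2}dt$. Primes denote derivatives in $\hat t$, and $\nabla_S$ is the gradient on the sphere. For $r\le1$, homogeneity gives
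$$\phi'=\nabla_SH-r^L\nabla_SV+O(\delta),\qquad(\log r)'=LH(\phi)+O(r^L+\delta). \tag{D.1}$$

**Step 1: the escape direction.** Consider the limit flow $\phi'=\nabla_SH$. By Łojasiewicz's theorem for analytic gradient flows, it converges to a critical point $\phi_\infty$. For a diffeomorphism, the points converging to fixed points with an expanding eigenvalue form a null set (Lee et al., 2019). Applied to the time-one map, this shows that the spherical Hessian at $\phi_\infty$ is almost surely negative semidefinite.

We claim that $H(\phi_\infty)>0$ almost surely on $\mathcal E$. For $L\ge5$, this holds because $H$ starts positive and does not decrease.

Let $L\in\{3,4\}$. The polynomial $H$ is multilinear in the layers, hence harmonic. Its spherical Laplacian is therefore a negative multiple of $H$, which excludes $H(\phi_\infty)<0$. Suppose $H(\phi_\infty)=0$. Then $\nabla H(\phi_\infty)=0$, and the spherical Hessian is traceless and thus zero. Euler's identity $(\nabla^2H)\phi=(L-1)\nabla H$ shows that the full Hessian vanishes too.

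For $L=3$, this forces $\phi_\infty=0$, which is impossible. For $L=4$, it forces one of $W_1,W_3$ and one of $W_2,W_4$ to vanish. However, the flow $\dot\theta=\nabla H$ conserves the differences $\|W_l\|_F^2-\|W_{l'}\|_F^2$, which are almost surely nonzero. Since $H\le0$ along this trajectory, $r$ does not increase. So two layers of $\phi$ cannot both tend to zero. This proves the claim.

At $\phi_\infty$ we have $\nabla_{W_l}H=\kappa W_l$ with $\kappa=LH>0$. Multiplying by the transposed layers gives
$$W_{l+1}^\top W_{l+1}=W_lW_l^\top,\qquad \kappa W_LW_L^\top=\kappa W_1^\top W_1=W^\top .$$
Hence $\kappa^2(W_LW_L^\top)^2=WW^\top=(W_LW_L^\top)^L$, and all nonzero singular values of the layers equal $\kappa^{1/(L-2)}$. In suitable orthonormal bases, the same at input and output, every layer is
$$\kappa^{1/(L-2)}\operatorname{diag}(1,\dots,1,0,\dots,0),$$
with a common rank.

If the rank is at least two, replace the first two ones in every layer by $\sqrt2(\cos\alpha,\sin\alpha)$. The function $\cos^L\alpha+\sin^L\alpha$ has positive second derivative at $\pi/4$, which contradicts the sign of the Hessian. So the rank is one.

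These rank-one points form an orbit $\mathcal M$ of the orthogonal changes of basis, which is a compact manifold. Perturb layer $l$ by $\begin{pmatrix}\alpha_l&\beta_l^\top\\ \zeta_l&Z_l\end{pmatrix}$, where tangency to the sphere means $\sum_l\alpha_l=0$. With indices modulo $L$, the spherical Hessian form is
$$-\kappa\sum_l\big(2\alpha_l^2+\|\beta_{l+1}-\zeta_l\|^2+\|Z_l\|_F^2\big).$$
Its kernel is exactly the tangent space of $\mathcal M$.

The product of the layers of $\sqrt L\,\phi_\infty$ is $u_1u_1^\top$ for a unit vector $u_1$, whose sign we choose at random. For orthogonal $O$, the map $(W_1,W_L)\mapsto(W_1O^\top,OW_L)$ preserves the limit flow, the Gaussian law and $\mathcal E$. Thus $u_1$ is uniform conditionally on $\mathcal E$.

**Step 2: growth.** Let $\chi=\operatorname{dist}(\phi,\mathcal M)$. The inequality $\|W\|_F\le\prod_l\|W_l\|_F$ shows that $\mathcal M$ maximizes $V$ on the sphere, so $\nabla_SV=O(\chi)$. Near $\mathcal M$, and for $r$ below a small constant $r_0$, equation (D.1) and the Hessian formula give
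$$\chi'\le-c\chi+C\delta,\qquad\|\phi'\|\le C(\chi+\delta),\qquad(\log r)'\ge c .$$

On a fixed interval $\hat t\le K$, we have $r=O(\epsilon)$, and $\phi$ converges to the limit flow. Take $K$ large. Then $r$ reaches $r_0$ after a further $\hat t$-time $O(\log(1/\epsilon))$. During this time, both $\int\chi\,d\hat t$ and the displacement of $\phi$ are $O(\chi(K)+\delta\log(1/\epsilon))$.

Let $t_0$ be the time at which $r$ first equals $r_0$. Sending $\epsilon\to0$ and then $K\to\infty$ shows that $\theta(t_0)\to r_0\phi_\infty$. For $\delta=0$, the ray through $\phi_\infty$ is invariant and flows to $\sqrt L\,\phi_\infty$. By continuous dependence, we can choose $t_1$, with $t_1-t_0\to\infty$ slowly enough and $t_1-t_0\le1/\delta$, so that $\theta(t_1)\to\sqrt L\,\phi_\infty$.

**Step 3: the other modes stay small.** The matrices $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are conserved and have norm $O(\epsilon^2)$. With $P=W_L\cdots W_2$, repeated substitution gives
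$$W^\top W=(W_1^\top W_1)^L+O(\epsilon^2r^{2L-2}),\qquad P^\top P=(W_1W_1^\top)^{L-1}+O(\epsilon^2r^{2L-4}).$$
The training loss does not increase, so $W$ is bounded. The squared layer norms agree up to $O(\epsilon^2)$, so the first identity shows that $\theta$ is bounded too.

Let $\psi$ be the second singular value of $W_1$. Since $\dot W_1=P^\top(I-W)A$, applying the second identity to a left singular vector gives, almost everywhere,
$$|\dot\psi|\le C(\psi^{L-1}+\epsilon r^{L-2}).$$
As $\psi/r\le\min(1,\chi)$, this implies $\psi'\le C(\chi\psi+\epsilon)$. By Step 2 and Grönwall's inequality, $\psi(t_0)=O(\epsilon\log(1/\epsilon))$.

Afterwards, $\dot\psi\le C\epsilon$ as long as $\psi\le\sqrt\epsilon$. For any further time $O(1/\delta)$, we therefore have $\psi=O(\epsilon/\delta)=o(\sqrt\epsilon)$, and in particular $\psi=o(\delta)$.

**Step 4: rotation.** Let $(\lambda,u,v)$ be the leading singular triple of $W$. Consider an interval of length $O(1/\delta)$ starting at $t_1$, stopped if $\lambda$ falls to $1/2$.

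By Step 3 and the conserved matrices, every layer is within $o(\delta)$ of rank one. The leading singular values and adjacent singular vectors of consecutive layers agree up to $O(\epsilon^2)$. Thus $\theta$ is within $o(\delta)$ of a balanced rank-one network. With $Y=(I-\lambda uv^\top)A$ and $\beta=\lambda^{1-2/L}$, it follows that
$$\dot W=\lambda\beta\big(uu^\top Y+Yvv^\top+(L-2)uu^\top Yvv^\top\big)+o(\delta).$$
The other singular values of $W$ are $o(\delta)$, so
$$\begin{aligned}
\dot\lambda&=L\lambda\beta\,(u-\lambda v)^\top Av+o(\delta),\\
\dot u&=\beta(I-uu^\top)Av+o(\delta),\\
\dot v&=\beta(I-vv^\top)A(u-\lambda v)+o(\delta).
\end{aligned}$$
Substituting $A=I+\delta D$ gives
$$\tfrac d{dt}(u-v)=-\beta(1+u^\top v)(u-v)+O(\delta),\qquad\dot\lambda=L\lambda\beta(u^\top v-\lambda)+O(\delta).$$
Both $u-v$ and $1-\lambda$ are $o(1)$ at $t_1$, and these equations keep them so. In particular, the interval is never stopped. Therefore
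$$\tfrac d{dt}(u+v)=\beta(1-u^\top v)(u+v)+\delta(I-uu^\top)Du+o(\delta).$$
The first term is radial, so $w=(u+v)/\|u+v\|$ satisfies
$$\dot w=\tfrac\delta2(I-ww^\top)Dw+o(\delta).$$
Grönwall's inequality in the time $\tau=\delta(t-t_1)/2$ gives $W(t_1+2\tau/\delta)\to u_1(\tau)u_1(\tau)^\top$. Lower semicontinuity of the total rise then gives $\liminf\mathcal R\ge R_1(0)$. ∎
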